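# Acceleration Can Be Exponentially Slower for Densest Subgraph

Claude

*Autonomous unpublished manuscript*

## Abstract

Harb, Quanrud and Chekuri [1] solve the densest subgraph problem (DSG) by running FISTA on a quadratic load balancing program and rounding the result by fractional peeling. They also describe the basic proximal gradient method, but set it aside because FISTA has a better rate for the quadratic objective. We ask whether momentum also helps with finding a dense subgraph.

In the worst case it makes the algorithm exponentially slower. We construct bounded-degree graphs on $n$ vertices on which each of the first $n^{\Omega(1)}$ iterates of FISTA misses the optimum density $\lambda^*$ by a constant factor. This holds for fractional peeling, for rounding by sorted loads, and for the upper bound given by the maximum load. In contrast, we show that the basic method with sorting finds a $(1-\epsilon)$-approximation in $O(\frac{\Delta\log n}{\lambda^*\epsilon^2})$ iterations on every graph of maximum degree $\Delta$.

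## 1. Introduction

Given an undirected graph $G=(V,E)$, DSG asks for a set $S$ attaining $\lambda^*=\max_S |E(S)|/|S|$. A *fractional orientation* $x$ splits each edge as $x_{uv}+x_{vu}=1$ with $x\ge0$, and gives $u$ the *load* $b_u(x)=\sum_v x_{uv}$. The maximum load is an upper bound on $\lambda^*$, and the bound is tight when $x$ minimizes $\sum_u b_u^2$ [3, 4]. Harb *et al.* [1] minimize this sum by the iteration

$$x^{t+1}_{uv}=\operatorname{clip}_{[0,1]}\Big(\bar x^t_{uv}-\frac{b_u(\bar x^t)-b_v(\bar x^t)}{2\Delta}\Big),\qquad \bar x^t=x^t+\beta_t(x^t-x^{t-1}),\tag{1.1}$$

starting from $x^0_{uv}=1$ for $u<v$. The *basic method* has $\beta_t=0$. *FISTA* [2] has $\beta_0=0$ and $\beta_t=\frac{t-1}{t+2}$ for $t\ge1$.

Two rounding procedures are used in [1]. *Sorting* orders the vertices by decreasing load and returns the densest prefix. *Fractional peeling* starts from $S=V$, repeatedly deletes a vertex $u$ of minimum *inner load* $\sum_{v\in S}x_{uv}$, and returns the densest set it sees. We write $\mathrm{sort}(x)$ and $\mathrm{peel}(x)$ for the resulting densities. Ties may be broken arbitrarily.

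**Does momentum help?** FISTA reaches Euclidean error $\epsilon$ in the loads after $O(\sqrt{m\Delta}/\epsilon)$ iterations [1, Theorem 5.5]. The corresponding bound for the basic method is $O(m\Delta/\epsilon^2)$. Both grow polynomially with the graph, whereas the experiments in [1] need few iterations even on very large inputs. One might therefore expect FISTA to have a guarantee that is logarithmic in $n$. However, those experiments also show a few vertices trailing the rest [1, Section 6.7.2]. A few vertices matter little to the quadratic objective, but they can decide the outcome of rounding. We ask for how long such vertices can keep appearing, and whether momentum can cause them.

**Related work.** Several other methods have logarithmic iteration bounds for a $(1-\epsilon)$-approximation:

| Algorithm | Iterations |
|---|---|
| Greedy++ [5] | $O(\Delta\log n/(\lambda^*\epsilon^2))$ |
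| Multiplicative weights [6, 7] | $O(\log n/\epsilon^2)$ |
| Area convexity [7] | $O(\log n/\epsilon)$ |
| **Basic method with sorting (this paper)** | $O(\Delta\log n/(\lambda^*\epsilon^2))$ |
| **FISTA with either rounding (this paper)** | $n^{\Omega(1)}$ for some constant $\Delta$ and $\epsilon$ |

For fixed $\epsilon$ there is also a linear-time algorithm based on flows [8]. We know of no earlier polynomial lower bound for FISTA on DSG at constant degree and accuracy. The closest result is due to Fountoulakis and Martínez-Rubio [9]. They show that FISTA can do more work than the unaccelerated method on $\ell_1$-regularized PageRank, because it activates a vertex of large degree. Their separation concerns the cost of iterations, and ours concerns their number. Attia and Koren [10] show that accelerated gradient descent can be exponentially sensitive to its starting point.

*Notation:* We let $n=|V|$ and $m=|E|\ge1$. For a sequence $f$ we put $\bar f^t=f^t+\beta_t(f^t-f^{t-1})$ and $(\partial f)^t=f^{t+1}-\bar f^t$, with the momentum of FISTA.

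## 2. Technical Contributions

**A polynomial lower bound for FISTA:** We arrange for a set of edges to drift slowly and hit the boundary of $[0,1]$ shortly before a chosen time $\tau$. The projection stops them abruptly, which disturbs nearby loads by about $1/\tau$. A sequence of shrinking vertex layers then amplifies the disturbance by a factor greater than $2$ per layer. After $O(\log\tau)$ layers it is a spike of constant height. We schedule a spike for every iteration and connect the gadgets, so that each spike makes fractional peeling delete the entire dense component too early.

**A logarithmic upper bound without momentum:** In the basic method each new load is an average of old loads. We show that an exponential potential drops quickly unless sorting already finds a dense set. This matches the Greedy++ bound of [5] with iterations that update all edges in parallel.

Exponential potentials for local balancing appear in Awerbuch and Leighton [11], and the level-set argument for sorting is Charikar's [3]. Our amplifier is related to the maximum-norm instability of difference schemes [12]. Lemma A.2 uses the standard Fourier method for convolution powers (see [13]). All proofs are in the appendix.

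## 3. The Basic Method with Sorting

**Theorem 3.1.** *Let $\epsilon\in(0,1)$ and run the basic method from any fractional orientation. After $T=O(\frac{\Delta\log n}{\lambda^*\epsilon^2})$ iterations,*
$$\max_u b_u(x^T)-\max_{t\le T}\mathrm{sort}(x^t)\le\epsilon\lambda^*.$$

Since $\lambda^*$ lies between the two terms, the method finds a $(1-\epsilon)$-approximation and certifies it. See Appendix A.1 for the proof.

## 4. A Lower Bound for FISTA

**Theorem 4.1.** *There are absolute constants $\Delta$, $C$ and $\epsilon_0>0$ such that for every $T\ge2$ there is a simple labeled graph, with maximum degree $\Delta$ and at most $T^C$ vertices, on which FISTA satisfies the following for every $1\le t\le T$:*

1. $\mathrm{peel}(x^t)\le(1-\epsilon_0)\lambda^*$;
2. $\mathrm{sort}(x^t)\le(1-\epsilon_0)\lambda^*$;
3. $\max_u b_u(x^t)\ge(1+\epsilon_0)\lambda^*$.

Keeping the best result over all iterations and both roundings therefore does not help. Together with the upper bound of [1], the theorem shows that FISTA with fractional peeling needs $n^{\Theta(1)}$ iterations in the worst case, for this $\Delta$ and any fixed $\epsilon<\epsilon_0$. The basic method with sorting needs $O(\log n)$.

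### 4.1. Templates

Fix a large integer $k$ and let $\kappa=1/k$. A *block* is a rooted tree whose root $o$ has one additional neighbor, a leaf $o'$ called the *twin*. We write $\pi(i)$ for the parent of $i$. By convention $o$ and $o'$ are each other's parent, both have depth $0$, and neither counts as a child.

A *template* is a tree formed by joining blocks with edges called *valves*. Each arc $(i,j)$ has a weight $p_{ij}$ that is a positive multiple of $\kappa^2$. The weights from $i$ to neighbors other than $\pi(i)$ sum to at most $2\kappa$. We choose $p_{i\pi(i)}$ so that $p_i:=\sum_jp_{ij}$ equals $1$, except at certain *deficient* leaves, where $p_i=1-\kappa$.

Let $D$ be a multiple of $k^2$. To *realize* a template at degree $D$, replace each node $i$ by a class of $n_i$ vertices, where $n_ip_{ij}=n_jp_{ji}$. Join adjacent classes by biregular bipartite graphs, so that each vertex of class $i$ has $Dp_{ij}$ neighbors in class $j$. Giving one class the size $D\cdot((k^2)!)^{\mathrm{diameter}}$ makes every $n_i$ a multiple of $D$, so a simple realization exists. Within a block,

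$$\text{the descendants } j\text{ levels below } i\text{ have total size at most }(3\kappa)^jn_i.\tag{4.1}$$

Properly color the template with signs $\sigma_i=\pm1$, and label the vertices of positive classes first. Suppose the realization is a component of a graph of maximum degree $\Delta$, where $\gamma:=1-D/\Delta\in[0,2\kappa]$. By induction, the iterates of FISTA depend only on classes, so we may write $x_{ij}^t$ and $b_i^t$.

Define $s^0=\frac12$ and $s^{t+1}=\gamma\bar s^t$. Induction gives $|s^t|\le\gamma2^{-t}$ for $t\ge1$. On a $D$-regular bipartite graph the iterates are exactly $\frac12+\sigma_is^t$. We measure the *deviation* from this solution by
$$d_i^t=b_i^t/D-\tfrac12-\sigma_is^t.$$

### 4.2. The construction

Let $t_0$ be a large constant and $L=\lceil\log_2T\rceil$. The template has the following parts. The integers $h,\ell,Q$ depend on $\tau$ and are chosen in the appendix.

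* **The hub** is a block built from a complete binary tree of depth $L$. From one leaf hangs a path of $L$ further nodes that ends in a deficient leaf. For each integer $\tau\in[t_0,T]$, a different leaf $q_{-L}$ starts a path $q_{-L},\dots,q_0,\dots,q_h$. Every weight from a parent to a child is $\kappa$.
* **The clock for $\tau$** is a block with two parts below its root. The *funnel* is a complete $k$-ary tree of depth $\ell$ on that root, with parent-to-child weights $\kappa^2$ and $Q$ deficient leaves. The *pipe* is a path of $3\ell$ further nodes ending at a node $z$, with parent-to-child weights $\kappa$.
* **The valve for $\tau$** joins $z$ to $q_0$ and has weight $\kappa$ in both directions.

The clock is slightly less dense than the hub, which makes the valve drift. The path $q_0,\dots,q_h$ is the amplifier.

**Theorem 4.2.** *There are absolute constants $k$ and $\eta\in(0,\kappa)$ with the following property. Fix $\gamma\in[0,2\kappa]$ and a sign $\chi$. There is a $t_0$, depending only on $\gamma$, such that for all large $T$ the parameters can be chosen so that the realization has at most $D\cdot T^{O(1)}$ vertices and, for $1\le t\le T$:*

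1. *If $t\ge t_0$, some hub node has $\chi d_i^t\ge\eta$.*
2. *If $t<t_0$, some hub node has $d_i^t\le-\eta_0$, where $\eta_0=\kappa^{t_0+1}/(4t_0+4)$.*
3. *Every root has $d_i^t\le\eta/4$. Every pipe node and every non-deficient hub node has $d_i^t\le\kappa/10$.*
4. *Every arc, except possibly the arcs $(q_0,z)$, has $x_{ij}^t\ge0.4$.*

The proof occupies Appendices A.2 to A.5.

### 4.3. From spikes to rounding

We use the construction twice. A copy with downward spikes serves as the dense component. Peeling deletes a spike, this lowers the inner loads next to it, and the deletions spread through the component. Many slightly sparser copies with upward spikes raise the maximum load and fill the front of the sorted order. Appendix A.6 derives Theorem 4.1 in this way.

**Conclusion.** Momentum improves the guarantee for the quadratic program, but it changes the worst-case iteration count for DSG from logarithmic to polynomial. Our lower bound has limitations. The degree is a very large constant, $\epsilon_0$ and the exponent are very small, and the vertex labels are chosen adversarially. It is therefore consistent with the good performance on real graphs reported in [1]. We have not determined the optimal exponent, or whether Theorem 3.1 holds with fractional peeling in place of sorting.

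## References

[1] E. Harb, K. Quanrud, and C. Chekuri. Faster and scalable algorithms for densest subgraph and decomposition. *NeurIPS*, 2022.

[2] A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sciences*, 2(1), 2009.

[3] M. Charikar. Greedy approximation algorithms for finding dense components in a graph. *APPROX*, 2000.

[4] M. Danisch, T.-H. H. Chan, and M. Sozio. Large scale density-friendly graph decomposition via convex programming. *WWW*, 2017.

[5] C. Chekuri, K. Quanrud, and M. R. Torres. Densest subgraph: Supermodularity, iterative peeling, and flow. *SODA*, 2022.

[6] B. Bahmani, A. Goel, and K. Munagala. Efficient primal-dual graph algorithms for MapReduce. *WAW*, 2014.

[7] T. D. Nguyen and A. Ene. Multiplicative weights update, area convexity and random coordinate descent for densest subgraph problems. arXiv:2405.18809, 2024.

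[8] E. Grigorescu and M. Taziki. A linear-time approximation scheme for the densest subgraph problem. arXiv:2608.11094, 2026.

[9] K. Fountoulakis and D. Martínez-Rubio. Complexity of classical acceleration for $\ell_1$-regularized PageRank. arXiv:2602.21138, 2026.

[10] A. Attia and T. Koren. Algorithmic instabilities of accelerated gradient descent. arXiv:2102.02167, 2021.

[11] B. Awerbuch and T. Leighton. Improved approximation algorithms for the multi-commodity flow problem and local competitive routing in dynamic networks. *STOC*, 1994.

[12] V. Thomée. Stability of difference schemes in the maximum-norm. *J. Differential Equations*, 1, 1965.

[13] P. Diaconis and L. Saloff-Coste. Convolution powers of complex functions on $\mathbb Z$. arXiv:1205.6490, 2012.

# Appendix

### A.1. Proof of Theorem 3.1

Consider one step from $x$, with loads $b$. For an edge with $b_u>b_v$ put
$$P_{uv}=P_{vu}=\min\Big\{\frac{x_{uv}}{b_u-b_v},\frac1{2\Delta}\Big\}.$$
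Set the other off-diagonal entries to $0$ and choose the diagonal so that rows sum to $1$. The new load vector is $Pb$. The matrix $P$ is symmetric and stochastic with diagonal at least $\frac12$, so $0\preceq P\preceq I$. Also $x_{uv}\le2\Delta P_{uv}$ whenever $b_u>b_v$.

It follows that the maximum load $M_t$ is nonincreasing. Hence so is $\mathrm{gap}_t=M_t-\max_{t'\le t}\mathrm{sort}(x^{t'})$. Fix $g>0$. We bound the number of times $t$ with $g/2<\mathrm{gap}_t\le g$. These times are consecutive, and at each of them $M_t\le\lambda^*+g$.

Let $\theta=2\ln n/g$, and define
$$w_u=e^{\theta b_u},\qquad Z=\sum_uw_u^2,\qquad B=\frac1Z\sum_uw_u^2b_u,\qquad \mathcal E=\sum_{\{u,v\}\in E}P_{uv}(w_u-w_v)^2.$$
By convexity, the next value of $Z$ is at most $\|Pw\|^2\le w^\top Pw=Z-\mathcal E$.

The distribution $w_u^2/Z$ has entropy at most $\ln n$, so $2\theta M_t\le\ln Z\le2\theta B+\ln n$. Thus $B\ge M_t-g/4\ge\mathrm{sort}(x)+g/4$. Every upper level set of $w^2$ is a prefix of the sorted order. Integrating over levels gives $\sum_{\{u,v\}\in E}\min(w_u^2,w_v^2)\le\mathrm{sort}(x)Z$. Therefore
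$$\frac{gZ}4\le BZ-\sum_{\{u,v\}\in E}\min(w_u^2,w_v^2)=\sum_{b_u>b_v}x_{uv}(w_u^2-w_v^2)\le2\sum_{b_u>b_v}x_{uv}w_u(w_u-w_v).$$
By Cauchy–Schwarz the right side is at most $2\sqrt{BZ}\sqrt{2\Delta\mathcal E}$. So $\mathcal E/Z\ge g^2/(128\Delta(\lambda^*+g))$.

At the first such time $\ln Z\le2\theta\lambda^*+5\ln n$, and at all times $\ln Z\ge2\theta\lambda^*$. Hence there are at most $640\Delta(\lambda^*+g)\ln n/g^2$ such times. Summing over $g=2^i\epsilon\lambda^*$ for $i\ge1$ proves the theorem. ■

### A.2. Propagation inside a block

In Appendices A.2 to A.5, the constants $c,C$ and those in $O(\cdot)$ are absolute and do not depend on $k$. We first take $k$ large, then $t_0$ (and hence $\tau$) large, and finally $T$ large. Put $a=D/(2\Delta)\in[\frac12-\kappa,\frac12]$. Put $\Lambda=c_1/\kappa$, where $c_1\le\frac16$ is a small absolute constant fixed in Lemma A.1.

For a sequence on a time interval $[0,t_1]$ and an integer $W\ge1$, let $\|f\|$ be the largest sum of $|f^t|$ over at most $W$ consecutive times. We identify $f$ with the power series $\sum_tf^t\zeta^t$ and ignore terms beyond $t_1$. Multiplication by a series $g$ increases $\|f\|$ by a factor of at most $|g|_1$, the sum of the absolute values of the coefficients of $g$. Define
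$$\psi=2\zeta-\zeta^2,\qquad r=\frac1{1-\psi/2}=\frac{1+\zeta+\zeta^2/2}{1+\zeta^4/4},\qquad g_0=\frac{\psi r}2=\frac{\zeta+\zeta^2/2-\zeta^4/4}{1+\zeta^4/4}.$$
Then $|r|_1=\frac{10}3$ and $|g_0|_1=\frac73$.

Positive numbers $\omega_i$ on a block are *admissible* if $\omega_o=\omega_{o'}$ and $3\le\omega_i/\omega_{\pi(i)}\le\Lambda$ at all other nodes. Sums of admissible families are admissible. For a node $j$, let $\omega^{j}$ be the admissible family that equals $1$ at $j$, has ratio $\Lambda$ along the path from the root to $j$, and has ratio $3$ elsewhere.

**Lemma A.1.** *Let $\omega$ be admissible. Suppose that $y_i^0=f_i^0$ and*
$$(\partial y_i)^t=-a\sum_{j\text{ in the block}}p_{ij}(\bar y_i^t-\bar y_j^t)+f_i^{t+1},\qquad\|f_i\|\le\omega_i.\tag{A.1}$$
*If the mean $\langle y\rangle=\sum n_iy_i/\sum n_i$ satisfies $\|\langle y\rangle\|\le\omega_o$, then $\|y_i\|\le C\omega_i$ for all $i$.*

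*The conclusion also holds on a path $q_j,\dots,q_h$, without the condition on the mean, if $\|y_{q_j}\|\le\omega_{q_j}$ and (A.1) holds at the later nodes.*

*Proof:* Let $K=\max_i\|y_i\|/\omega_i$. We have $ap_{i\pi(i)}=\frac12+O(\kappa)$, and the children of $i$ have total weight at most $2\kappa$. So
$$y_i^{t+1}=\tfrac12(\bar y_i^t+\bar y_{\pi(i)}^t)+e_i^{t+1},\qquad y_i^0=e_i^0,\qquad\|e_i\|\le(1+Cc_1K)\omega_i.\tag{A.2}$$

Let $i\ne o,o'$. Replace each $\bar y^t$ in (A.2) by $2y^t-y^{t-1}$, with $y^{-1}=0$. This changes it by at most $\frac3{t+2}|y^t-y^{t-1}|$. For $t\le400$, induction on (A.1) gives $|y_j^t|\le C\omega_j$ at all nodes. The later changes have norm at most $\frac6{400}K\omega_i$. Thus $y_i=\frac\psi2(y_i+y_{\pi(i)})+e_i'$ with $\|e_i'\|\le(C+(\frac6{400}+Cc_1)K)\omega_i$.

Solving gives $y_i=g_0y_{\pi(i)}+re_i'$. The first term has norm at most $\frac79K\omega_i$. For small $c_1$ we obtain $\|y_i\|\le(0.9K+C)\omega_i$.

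At the root, (A.2) gives $y_o-y_{o'}=e_o-e_{o'}$. By (4.1) and the condition on the mean,
$$\|n_oy_o+n_{o'}y_{o'}\|\le n_o\omega_o\Big(3+K\sum_{j\ge1}(3\kappa\Lambda)^j\Big).$$
Since $n_{o'}/n_o\in[1-2\kappa,1]$, both $\|y_o\|$ and $\|y_{o'}\|$ are at most $C(1+c_1K)\omega_o$. Hence $K\le0.9K+C$ for small $c_1$. On a path, the hypothesis on the first node replaces this last step. ■

### A.3. The amplifier

**Lemma A.2.** *There is a real power series $g$ with $|g|_1\le3$ such that*
$$g=\psi\big[(1-a)g+a(1-\kappa)+a\kappa g^2\big],\tag{A.3}$$
*and a number $\Gamma\in[2.05,2.1]$, with the following properties.*

1. *The coefficient of $\zeta^t$ in $g^j$ has absolute value at most $\min\{C\Gamma^j/\sqrt{j+1},\ C^j1.2^{-t}\}$.*
2. *For each sign $\chi$ and all large $h$, there is an integer $0\le t_h\le Ch$ with $\chi\,[\zeta^{t_h}](g^hr)\ge c\,\Gamma^h/\sqrt h$.*

*Proof:* The zeros of $1-\psi/2$ have modulus $\sqrt2$. On the disk $|\zeta|\le1.3$, equation (A.3) therefore reads $g=G_1+G_2g^2$ with analytic $G_1=g_0+O(\kappa)$ and $G_2=O(\kappa)$. The contraction principle gives an analytic solution $g=g_0+O(\kappa)$ with real coefficients. Cauchy's estimates give $|g|_1\le3$ and the second bound in (1).

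With $y=\frac54-\cos\theta$, direct computation gives
$$|g_0(e^{\mathrm i\theta})|^{-2}=2y-2+\frac5{8y}.$$
So $|g_0(e^{\mathrm i\theta})|$ has a unique maximum on $[0,\pi]$. It is nondegenerate, lies at $\cos\theta=(5-\sqrt5)/4$, and equals $(\sqrt5-2)^{-1/2}=2.058\ldots$

For large $k$, the function $|g(e^{\mathrm i\theta})|$ likewise has a unique maximum $\Gamma$ at some $\theta_0\in[0.7,0.9]$, and it is at most $\Gamma e^{-c(\theta-\theta_0)^2}$ on $[0,\pi]$. Fourier inversion gives the first bound in (1).

For (2), expand
$$g(e^{\mathrm i(\theta_0+\alpha)})=g(e^{\mathrm i\theta_0})\exp\big(\mathrm i\nu\alpha-\xi\alpha^2+O(|\alpha|^3)\big).$$
Here $\nu$ is real, $\operatorname{Re}\xi\ge c$, and $|\nu|,|\xi|\le C$. The coefficient of $\zeta^t$ in $g^hr$ is $\frac1\pi\operatorname{Re}\int_0^\pi(g^hr)(e^{\mathrm i\theta})e^{-\mathrm it\theta}d\theta$. Substitute $\theta=\theta_0+\alpha/\sqrt h$ and apply dominated convergence. For $|t-\nu h|\le10$ the coefficient equals
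$$\frac{\Gamma^h}{\sqrt h}\left(\operatorname{Re}\Big[\frac{r(e^{\mathrm i\theta_0})}{\sqrt{\pi\xi}}\,e^{\mathrm i(h\arg g(e^{\mathrm i\theta_0})-t\theta_0)}\Big]+o(1)\right).$$
The bracket has modulus at least $c$. Over these values of $t$, its argument makes a full turn in steps of at most $0.9$. So it comes within $0.45$ of both $0$ and $\pi$. The resulting $t$ is nonnegative because its coefficient is nonzero. ■

### A.4. The clock

We study the *relaxed iteration*, in which only valves are clipped. Appendix A.5 shows that it agrees with FISTA up to time $T$.

Write $x_{ij}=\frac12+\sigma_is+\varphi_{ij}$. Then $\varphi_{ij}=-\varphi_{ji}$, $\varphi_{ij}^0=0$, and
$$d_i=\sum_jp_{ij}\varphi_{ij}-(1-p_i)(\tfrac12+\sigma_is).$$
On edges other than valves, $\partial\varphi_{ij}=-a(\bar d_i-\bar d_j)$. On a valve, write $\varphi=\varphi_{zq_0}$. Then $|\varphi|\le1$, $|\partial\varphi|\le4$, and
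$$\partial\varphi=-a(\bar d_z-\bar d_{q_0})-\rho,\tag{A.4}$$
where $\rho^t$ is the signed amount removed by clipping. If $\rho^t>0$ then $x_{zq_0}^{t+1}=1$.

It follows that $d$ satisfies (A.1) in each block. The sources are $f_z^{t+1}=-f_{q_0}^{t+1}=\kappa(\partial\varphi)^t$, and a source with $\sum_t|f_i^t|=O(\kappa)$ at each deficient leaf.

Let $i$ be a node other than a root, and let $S_i$ be its subtree within its block. Summing the formula for $d$ over $S_i$ gives
$$n_ip_{i\pi(i)}\varphi_{i\pi(i)}=\sum_{j\in S_i}n_j\big[d_j+(1-p_j)(\tfrac12+\sigma_js)\big]-\sum_{\text{valves }jj',\ j\in S_i}\kappa n_j\varphi_{jj'}.\tag{A.5}$$
The same identity holds for a whole block, with left side $0$.

All sources in the hub are at depth $2L$, so the hub has $|\langle d\rangle|\le\kappa(3\kappa)^{2L}\le\kappa\Lambda^{-2L}$. Apply Lemma A.1 with $W=1$ and $\omega_i=C\kappa\Lambda^{\mathrm{depth}(i)-2L}$. For any choice of parameters this gives
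$$|d_i^t|\le C\kappa\Lambda^{\mathrm{depth}(i)-2L}\quad\text{in the hub, and in particular}\quad|d^t_{q_{-L}}|\le T^{-20}.\tag{A.6}$$
This is all we need to know about the other clocks when we study one value of $\tau$.

Now fix $\tau$ and let $W=\lceil\ln^2\tau\rceil$. Let $\ell$ be the largest integer with $\kappa^{\ell+1}\ge100\tau^{-2}$. Since $k$ and then $\tau$ are large,
$$(3\kappa)^\ell\le\Lambda^{-\ell}\le\tau^{-1.99},\qquad3^{3\ell}\le\tau^{0.01}.$$

**Lemma A.3.** *Let $1\le h\le\log_2\tau$, and let $\tau'<\tau$ satisfy $\tau-\tau'=O(\log\tau)$. One can choose $Q$ so that, up to time $T$:*

1. *$x_{zq_0}^t\ge0.4$ for $t\ge1$.*
2. *$d_i^t=O(\kappa)$ throughout the clock, and $d_i^t=O(1/\tau)$ on its root and pipe.*
3. *$d_{q_0}=\frac\kappa\tau\zeta^{\tau'+1}(r+e)+e'$ for power series with $\|e\|=O(\kappa)$ and $\|e'\|=O(\tau^{-1.9})$.*

*Proof:* **Step 1: the driving force.** Scale class sizes so that the root of the clock has size $1$. Let $N\in[1,3]$ be the total size of the clock, and let $\delta$ be $\kappa/(2N)$ times the total size of its deficient leaves. These leaves have a common sign $\sigma$. Since $n_z\le(3\kappa)^{3\ell}$, identity (A.5) gives the mean over the clock as
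$$\langle d\rangle=-\delta(1+2\sigma s)+O(\tau^{-5}).$$

As $Q$ goes from $0$ to $k^\ell$, the value $\delta$ goes from $0$ to at least $\kappa^{\ell+1}/6\ge16\tau^{-2}$, in steps of at most $(3\kappa^2)^\ell\le\tau^{-3.9}$. Meanwhile $N$ changes by at most $\tau^{-1.99}$. Our choice of $Q$ will have $\delta\le16\tau^{-2}$.

**Step 2: the loads.** Take norms on any interval $[0,t_1]$ with $t_1\le T$, using times $t<t_1$ for $\partial\varphi$ and $\rho$. Put $A=\|\partial\varphi\|\le4W$.

Apply Lemma A.1 to the clock with a constant multiple of the sum of three families. The first is $\kappa A\omega^z$. The second is $\tau^{-1.99}3^{\mathrm{depth}}$, which covers the mean. The third is $\kappa\Lambda^{\mathrm{depth}-\ell}$ on the funnel, continued down the pipe with ratio $3$. Also apply the path version to $q_{-L},\dots,q_h$, using (A.6) and the family $\kappa A\omega^{q_0}_{q_j}+WT^{-20}3^{j+L}$. We obtain
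$$\|d_i\|\le C\cdot\begin{cases}\kappa A\Lambda^{-j}+\tau^{-1.98}&\text{if } i\text{ is } j\text{ levels above } z,\\ \kappa\Lambda^{j-\ell}+\tau^{-1.98}&\text{if } i\text{ is at depth } j\text{ in the funnel, or is the twin }(j=0),\\ \kappa A\Lambda^{-j}+T^{-10}&\text{if } i=q_{-j},\\ \kappa A3^j+T^{-10}&\text{if } i=q_j,\end{cases}\tag{A.7}$$
where $j\ge0$. Substituting into (A.4) gives $A\le\|\rho\|+C\kappa A+C\tau^{-1.98}$, and hence
$$A\le2\|\rho\|+\tau^{-1.9}.\tag{A.8}$$

**Step 3: a scalar equation.** For each node $i$ of the clock, sum $\varphi_{jj'}$ along the path from $i$ to $q_{-L}$. Let $\Phi$ be the average of these sums with weights $n_i/N$. The differences of deviations telescope, so
$$\partial\Phi=a\delta(1+2\sigma\bar s)+O(\tau^{-5})-\rho.\tag{A.9}$$

We evaluate the terms of $\Phi$ using (A.5), (A.7) and (4.1). The sums over descendants converge geometrically because $3\kappa\Lambda\le\frac12$.

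* The valve contributes $\varphi$.
* Consider an edge whose lower end is $j$ levels above $z$ or $q_0$. In the direction of the path it carries $r_j\varphi$, plus an error of the order given by (A.7) for its lower end. Here $0\le r_j\le2\kappa(3\kappa)^j$, and $r_j$ does not depend on $Q$. The weight of this edge in $\Phi$ lies in $[0,1]$ and is within $O(\tau^{-1.99})$ of its value for $Q=0$.
* A funnel edge whose lower end is at depth $j$ carries $O(\kappa\Lambda^{j-\ell}+\tau^{-1.98})$. These edges have total weight $O((3\kappa)^j)$. The twin edge carries $O(\tau^{-1.98})$.

Therefore there is a number $R=1+O(\kappa)$, independent of $Q$, such that
$$|\Phi^t-R\varphi^t|\le C\kappa\|\rho\|+2\tau^{-1.9}\qquad(t\le t_1).\tag{A.10}$$

**Step 4: the first contact.** Let $J^0=0$ and $\partial J=1+2\sigma\bar s$. The right side is nonnegative, so $J$ is nondecreasing. For the right side $1$, the increments would be $(t+2)/4$ for $t\ge2$. Since $\sum_t|\bar s^t|=O(1)$ and $\beta_t\le1$, we get $J^t-J^{t-1}=t/4+O(1)$. By Step 1 we can choose $Q$ with
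$$\big|a\delta J^{\tau'}-R(\tfrac12-\tfrac\kappa\tau)\big|\le\tau^{-1.9}.$$
Then $a\delta=(4+O(\kappa))\tau^{-2}$, so $\delta\le16\tau^{-2}$ as promised.

Let $t\le\tau'$ and suppose that $\rho$ vanishes before $t$. By (A.9), $\Phi=a\delta J+O(\tau^{-3})$ up to time $t$. By (A.7), (A.8) and (A.10) with $t_1=t$, the value of $\varphi^{t+1}$ before clipping is
$$a\delta J^{t+1}/R+O(\tau^{-1.9}).$$

If $t<\tau'$, no clipping occurs. Indeed, for $t<\tau/2$ this value has modulus at most $\frac14$ and $|s^{t+1}|\le\kappa$. For larger $t$ it has modulus at most $\frac12-\frac\kappa{2\tau}$ and $|s^{t+1}|\le2^{-\tau/2}$. By induction $\rho$ vanishes before $\tau'$. Taking $t=\tau'$ then gives
$$\rho^{\tau'}=(1+O(\kappa))/\tau.$$
We have also shown that (1) holds up to time $\tau'$, and that $d_{q_0}$ has norm $O(\tau^{-1.9})$ on $[0,\tau']$.

**Step 5: later contacts are weak.** Let $t_1\le T$ be maximal such that $\rho^t\ge0$ for all $t<t_1$. Put $\mathcal E=C\kappa(\|\rho\|+1/\tau)$ with $C$ large. By (A.10) and Step 4, $\Phi^{\tau'}\ge R/2-\mathcal E$ and
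$$|\Phi^t-R(x^t_{zq_0}-\tfrac12)|\le\mathcal E\qquad(\tau'\le t\le t_1).$$
In particular $\Phi^t\le R/2+\mathcal E$. For $t\ge\tau'$, the increments $v^t=\Phi^t-\Phi^{t-1}$ satisfy
$$v^{t+1}=\beta_tv^t+F^t-\rho^t,\qquad3\tau^{-2}\le F^t\le5\tau^{-2}.\tag{A.11}$$

If $\rho^t>0$, then $\Phi^{t+1}\ge R/2-\mathcal E$ and $v^{t+1}\ge-2\mathcal E$. Also $|v^{\tau'+1}|\le2\mathcal E$. While $\rho=0$, a negative increment rises by at least $3\tau^{-2}$ per step, and a nonnegative one stays nonnegative. So $v^t\ge-2\mathcal E$ for $t>\tau'$. Moreover, from time $\tau'$ on, $\Phi$ stays in an interval of length
$$2\mathcal E+2\mathcal E(1+\mathcal E\tau^2)\le3\mathcal E^2\tau^2.$$

Next suppose that $v^t=v>4\mathcal E$ for some $t>\tau'$. The positive part of the increment grows by at most $5\tau^{-2}$ per step, and $v^{\tau'+1}<v/2$. So at least $v\tau^2/10$ consecutive increments after $\tau'+1$ are at least $v/2$. This forces $v^2\tau^2/20\le3\mathcal E^2\tau^2$. Hence $|v^t|\le8\mathcal E$ for all $\tau'<t\le t_1$.

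Sum (A.11) over at most $W$ consecutive times in $(\tau',t_1)$. This gives
$$\sum\rho^t\le(2+3W/\tau')\,8\mathcal E+5W\tau^{-2}\le20\mathcal E.$$
Thus $\|\rho\|\le2/\tau+20\mathcal E$. As $\kappa$ is small, it follows that $\|\rho\|\le3/\tau$ and $\mathcal E=O(\kappa/\tau)$.

The interval containing $\Phi$ now has length $O(\kappa^2)$, so $x^t_{zq_0}=1-O(\kappa)$ on $[\tau',t_1]$. By (A.7), its next value before clipping is also $1-O(\kappa)$, so $\rho^{t_1}\ge0$. Hence $t_1=T$. This proves (1), and also
$$\|\rho-\zeta^{\tau'}/\tau\|=O(\kappa/\tau),\qquad A=O(1/\tau).$$
Part (2) follows from (A.7).

**Step 6: the pulse.** By (A.7), the deviations at $q_0$, $q_1$ and $z$ have norm $O(\kappa/\tau)$, and the deviation at $q_{-1}$ has norm $O(\kappa^2/\tau)$. So (A.1) and (A.4) give
$$d_{q_0}^{t+1}=\tfrac12\bar d_{q_0}^t+\kappa\rho^t$$
up to an error of norm $O(\kappa^2/\tau)$. Replacing $\beta_t$ by $1$ adds an error of norm $O(\tau^{-1.9})$. For $t\le\tau'$ this follows from Step 4, and for later $t$ from $1-\beta_t=O(1/\tau)$.

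Multiplying by $r$, we get $d_{q_0}=\frac\kappa\tau\zeta^{\tau'+1}r$ up to an error of norm $O(\kappa^2/\tau)$. Taking $e'$ to be the restriction of $d_{q_0}$ to $[0,\tau']$ proves (3). ■

### A.5. Proof of Theorem 4.2

For each $\tau$, let $h$ be the largest integer with $\Gamma^h/\sqrt h\le\kappa\tau$. Then $h\le\log_2\tau$ and
$$M:=\frac\kappa\tau\cdot\frac{\Gamma^h}{\sqrt h}\in[\kappa^2/3,\ \kappa^2].$$
Take $t_h$ from Lemma A.2, put $\tau'=\tau-t_h-1$, and choose $Q$ by Lemma A.3. The template has $T^{O(1)}$ nodes and diameter $O(\log T)$. Since $k$ is fixed, this gives the size bound.

**The spike.** Define $Z_j=\frac\kappa\tau\zeta^{\tau'+1}g^j(r+e)$ for $0\le j\le h+1$. For any series $f$, every coefficient of $g^jf$ is $O(\|f\|\,\Gamma^j/\sqrt{j+1})$. To see this, use the first bound of Lemma A.2(1) on the first $W$ coefficients of $g^j$. By the second bound, the absolute values of the others sum to $o(1)$, because $j=O(\log\tau)$ and $W\ge\ln^2\tau$. Together with Lemma A.2(2), this gives
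$$|Z_j^t|\le CM,\qquad\chi Z_h^\tau\ge(c-C\kappa)M.$$
Also $|Z_j^t|\le C3^j/\tau$, since $|g|_1\le3$.

By (A.3), the sequences $Z_j$ satisfy (A.1) without sources at $q_1,\dots,q_{h-1}$ if $\beta_t$ is replaced by $1$. They vanish up to time $\tau'$, and afterwards $1-\beta_t=O(1/\tau)$. So the differences $d_{q_j}-Z_j$ satisfy (A.1) with sources of size $O(3^j\tau^{-2})$. At $q_h$ the missing child adds a source of size $O(\kappa M)$. At $q_0$ the difference is $e'$.

Apply the path version of Lemma A.1 with window length $1$ and $\omega_{q_j}=C(\tau^{-1.9}3^j+\kappa M\Lambda^{j-h})$. Since $3^h\le\tau^{1.6}$,
$$|d^t_{q_j}-Z_j^t|=O(\tau^{-0.3}+\kappa M)=O(\kappa M).$$
Hence $|d_{q_j}^t|=O(\kappa^2)$ for $0\le j\le h$ and $t\le T$. Moreover $\chi d^\tau_{q_h}\ge\eta$, where $\eta$ is a small absolute multiple of $\kappa^2$. This proves (1) for the relaxed iteration. Together with (A.6) and Lemma A.3(2), it also proves (3).

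**No other edge is clipped.** We have shown that $|d_i^t|=O(\kappa)$ at every node. By (A.5) and (4.1), every edge other than a valve has $|\varphi_{ij}^t|=O(\kappa)$. So these edges have $x_{ij}^t=\frac12+O(\kappa)$ for $1\le t\le T$. Clipping them has no effect, and the relaxed iteration is FISTA. With Lemma A.3(1), this also proves (4).

**Early times.** By induction, $\varphi^t_{ij}=0$ if both $i$ and $j$ are at distance at least $t$ from every deficient leaf. Let $1\le t<t_0$, and take $T$ large enough that $L>t_0$. Apply (A.5) to the last $t_0+1$ nodes of the hub path that ends in the deficient leaf $i_*$. The left side vanishes, so $\sum n_jd_j^t\le-\kappa n_{i_*}/4$ over these nodes. Their total size is at most $(t_0+1)\kappa^{-t_0}n_{i_*}$, which proves (2). ■

### A.6. Proof of Theorem 4.1

It suffices to treat large $T$. Let $\eta_0$ be the constant that Theorem 4.2 gives for $\gamma=0$. Now choose a positive $\gamma\le\min(\eta,\eta_0)/20$ with $1/\gamma$ an integer, and put $\Delta=k^2/\gamma$ and $D=(1-\gamma)\Delta$. The graph $G$ is the disjoint union of:

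* one graph $H^-$ from Theorem 4.2, with degree $\Delta$ and $\chi=-1$;
* $N:=4|V(H^-)|$ copies of a graph $H^+$ from Theorem 4.2, with degree $D$, $\chi=+1$ and threshold $t_0^+$;
* $N$ copies of $K_{D,D}$, each with one side labeled first;
* $N$ copies of the complete $(\Delta-1)$-ary tree of depth $t_0^++1$, with parents labeled before children.

This graph has maximum degree $\Delta$ and $T^{O(1)}$ vertices. By (4.1), all but a $(3\kappa)^{2L}$ fraction of the hub vertices of $H^-$ have $\Delta$ neighbors in the hub. Hence $(1-\gamma/4)\frac\Delta2\le\lambda^*\le\frac\Delta2$.

Call a vertex of $H^-$ a *root vertex* if its class is the root of a block. A subset of $H^-$ without root vertices has density at most $2\kappa\Delta$: charge each edge to its end in the parent class, or to either end for a valve. Every subset of the other components has density at most $D/2$. So if a nonempty set $S$ contains no root vertex, or has at least $N$ vertices, then
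$$\frac{|E(S)|}{|S|}\le\frac D2+\frac{\gamma\Delta}8\le\Big(1-\frac\gamma2\Big)\lambda^*.\tag{A.12}$$
Fix $1\le t\le T$. On $H^-$ we have $s^t=0$.

**Maximum load and sorting.** If $t\ge t_0^+$, every copy of $H^+$ has a vertex of load at least $D(\frac12-\frac\gamma2+\eta)\ge(1+\eta)\frac\Delta2$. If $t<t_0^+$, the top vertex of every tree has load $\Delta-1$. This is because all non-leaves start with that load, and a change travels at most one level per step.

In both cases at least $N$ vertices have load at least $(1+\eta)\frac\Delta2$, which proves (3). Root vertices have load at most $(1+\eta/2)\frac\Delta2$. So any prefix containing a root vertex has at least $N$ vertices, and (A.12) proves (2).

**Fractional peeling.** We claim that every nonempty $S\subseteq V(H^-)$ has a vertex of inner load less than $\Delta(\frac12-\gamma)$. Suppose that $S$ has no such vertex. By Theorem 4.2(1) and (2), it misses some hub class entirely.

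Suppose that $S$ misses class $i$, and that a neighbor $j$ satisfies $p_{ji}\ge\kappa$, $x^t_{ji}\ge0.4$ and $d_j^t\le\kappa/10$. A vertex of class $j$ then has inner load at most
$$\Delta(\tfrac12+0.1\kappa-0.4\kappa)<\Delta(\tfrac12-\gamma),$$
so $S$ misses class $j$ too. By Theorem 4.2(3) and (4), we can repeat this step up to the root of the hub, down to every $q_0$, across every valve, and up every pipe to the root of its clock. Thus $S$ has no root vertex. Its average inner load equals its density, which is at most $2\kappa\Delta$. This contradiction proves the claim.

Every load in $K_{D,D}$ is at least $D(1-\gamma)/2\ge\Delta(\frac12-\gamma)$. By the claim, fractional peeling deletes all of $H^-$ before it deletes any vertex of any $K_{D,D}$. Every set it sees therefore either avoids $H^-$ or has at least $N$ vertices. Now (A.12) proves (1), and the theorem holds with $\epsilon_0=\gamma/2$. ■
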